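# The Separation Needed for Time Series Classification by Ranking Linear Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian autoregressive time series is to be classified by a bank of $K$ linear predictors. One predictor is exact and the others lie at distance at least $\Delta$ from it, in units of the innovation noise. At every time step each predictor earns a credit determined by the rank of its absolute error. We ask how large $\Delta$ must be to guarantee that the exact predictor earns the most in the long run. For the counting credit of Kehagias and Petridis the answer is of order $\sqrt K$, and for the mean rank it is $K/\pi+O(1)$. For the product of the ranks it is of order $\log K$, and no nonincreasing rank credit has a smaller order. Indeed, for every large $K$ we construct a second order source and a bank with $\Delta\ge c\log K$ in which a wrong predictor has a stochastically better rank than the exact one.

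## 1 Introduction

Suppose that $K$ modules predict the same time series, and that we must decide which of them describes its source. At every time step we are told how the modules rank, from the smallest error to the largest. Each module keeps a single running credit, and the highest credit determines the classification.

The simplest example is to count how often each module comes first. This is Additive Credit Function II in the predictive modular neural networks (PREMONNs) of Kehagias & Petridis (1997). Their Theorem 2 shows that, for linear modules and a Gaussian source, the Bayesian credit selects a module closest to the source. Their Theorem 5 shows that the counting credit of a module converges to its probability of having the smallest error. It does not say when this probability is largest for the true module. Their Section 8.3 argues informally that PREMONNs work well when the modules are clearly separated. We determine how much separation the counting credit needs, and how much can be saved by using the rest of the ranking.

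It is well known that ranks can mislead. The best alternative in every pairwise comparison can be the least likely to come first (Blyth, 1972), and it can lose under every strictly decreasing scoring rule (Fishburn, 1974). Evans et al. (2019) show how high variance helps a competitor to come first. Mean ranks are widely used to compare learning algorithms (Demšar, 2006), although the outcome depends on the other algorithms in the pool (Benavoli et al., 2016) and can favor a misspecified forecaster (Corani et al., 2026).

The closest quantitative work known to us concerns voting in metric spaces. Anshelevich et al. (2018) show that, with $K$ candidates, the plurality and Borda winners can be worse than the best candidate by a factor $2K-1$, and that every scoring rule loses a factor of order at least $\sqrt{\log K}$. Goyal & Sarmasarkar (2024) study a version with random rankings. These bounds do not transfer to our problem. Errors at different times obey no triangle inequality, and our rankings must be generated by a Gaussian law.

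We find that a small change in the decision module reduces the required separation from order $\sqrt K$ to order $\log K$: at every step, divide the credit of each module by its rank. The rank product statistic itself is due to Breitling et al. (2004); our contribution is the guarantee. Our main result is a matching lower bound, in the form of one bank that defeats all nonincreasing rank credits at once.

Section 2 sets up the problem. Section 3 treats three credit functions, and Section 4 gives the general lower bound. Section 5 discusses the scope of the results. All proofs are in the Appendix.

## 2 Classification by Ranks

The source is the stationary process
$$y_t=A'Y_t+w_t,\qquad Y_t=[y_{t-1}\ \dots\ y_{t-N}]',$$
where $w_t$ is zero-mean Gaussian white noise of variance $\sigma^2>0$. Module $k$ predicts $A_k'Y_t$ and has error $e^k_t=y_t-A_k'Y_t$. Put $R=E(Y_tY_t')$ and $|z|_R=(z'Rz)^{1/2}$, so that
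$$E|e_t^k|^2=\sigma^2+|A-A_k|_R^2 .$$
A bank is called *$\Delta$-separated* when the following conditions hold.

**A1** The source is stable: all roots of its characteristic polynomial lie in the open unit disk.

**A2** The vectors $A_1,\dots,A_K$ are distinct, and $A_1=A$.

**A3** $|A-A_k|_R\ge\Delta\sigma$ for $k=2,\dots,K$.

Thus every wrong module has a root mean square error more than $\Delta$ times that of the true one. The wrong modules may be close to one another.

We say that module $j$ *beats* module $k$ at time $t$ if $|e_t^j|<|e_t^k|$. The *rank* $r_t^k$ is one plus the number of modules that beat module $k$. Under A1 and A2, ties have probability zero. Given weights $s(1)\ge\dots\ge s(K)$, the credit of module $k$ is the time average of $s(r_t^k)$. The source is ergodic, so this credit converges with probability 1 to $E\,s(r^k)$. (The time index is dropped from stationary quantities.) The weights *identify the source* if
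$$E\,s(r^1)>E\,s(r^k)\qquad\text{for all }k\ne1 .$$

The *separation threshold* $\Delta_K(s)$ is the infimum of those $\Delta$ for which $s$ identifies the source in every $\Delta$-separated bank of $K$ modules, of any order $N$. All our examples have $N=2$, and each of their modules is the exact predictor of a stable source.

Logarithms are natural unless marked, and $H_K=1+\frac12+\dots+\frac1K$.

## 3 Decision Module

### 3.1 Counting Credit Function

Here $s(1)=1$ and $s(r)=0$ for $r>1$. The limiting credit is the probability of having the smallest absolute error, as in Theorem 5 of Kehagias & Petridis (1997).

**Theorem 1** *For the counting credit and $K\ge3600$,*
$$\frac{\sqrt K}{60}\le\Delta_K(s)\le2\sqrt K .$$
*The upper bound holds for all $K\ge3$.*

Hence no fixed separation makes counting reliable for banks of every size.

### 3.2 Mean Rank Credit Function

Here $s(r)=-r$.

**Theorem 2** *For the mean rank credit and all sufficiently large $K$,*
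$$\frac{K-2}{\pi}\le\Delta_K(s)\le\frac{K+2}{\pi}.$$

The mean rank uses the whole ranking, yet it needs more separation than counting does.

### 3.3 Multiplicative Rank Credit Function

Starting from positive values $p_0^k$, we update the credits by
$$p_t^k=\frac{p_{t-1}^k/r_t^k}{\sum_{j=1}^Kp_{t-1}^j/r_t^j}. \tag{1}$$
This corresponds to $s(r)=-\log r$. The next theorem does not require the true module to be in the bank.

**Theorem 3** *Assume that:*

**B1** *The process $(e_t^1,\dots,e_t^K)$ is stationary and ergodic, and at each time it has a zero-mean jointly Gaussian law.*

**B2** *The standard deviations $\sigma_j$ of the errors satisfy $0<\sigma_1\le\sigma_j$ for all $j$.*

*Then every module $k$ with $\sigma_k\ge10^4H_K\,\sigma_1$ satisfies*
$$E\log r^k-E\log r^1\ge0.03, \tag{2}$$
*and under (1) the ratio $p_t^k/p_t^1$ tends to zero exponentially with probability 1. In particular, $\Delta_K(-\log)\le10^4H_K$.*

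No condition is placed on the correlations between the errors.

## 4 The Limit of Rank Credit Functions

One might hope that better weights would remove the dependence on $K$. The following example rules this out.

**Theorem 4** *There are absolute constants $c>0$ and $K_0$ such that, for every $K\ge K_0$, there is a $(c\log K)$-separated bank of $K$ modules, with $N=2$, in which*
$$Prob(r^2\le m)\ \ge\ Prob(r^1\le m)\qquad\text{for }m=1,\dots,K. \tag{3}$$
*The inequality is strict for all $m\le K/2$.*

In this bank the error of module 2 is more than $c\log K$ times that of the true module, in root mean square. Nevertheless it comes first more often, it is among the first two more often, and so on. Summation by parts gives $E\,s(r^2)\ge E\,s(r^1)$ for all nonincreasing weights. With Theorem 3 this yields the optimal order.

**Corollary** *For $K\ge K_0$, with the infimum taken over nonincreasing weights,*
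$$c\log K\le\inf_s\Delta_K(s)\le10^4(1+\log K).$$

Theorem 4 also shows that the median rank, or any other quantile of the rank, cannot place the true module strictly ahead in this bank.

The idea of the construction is as follows. The true module beats module 2 at all but a fraction $O(1/\Delta)$ of the time steps. We add modules that hide these victories, by making the two ranks typically comparable and spreading their common size over about $\log K$ dyadic scales. At any given $m$, the hidden victories then contribute only $O(1/\log K)$ to the difference in (3). The rare victories of module 2 can be made to contribute an amount of order $1/\Delta$, and they prevail when $\Delta\le c\log K$.

## 5 Implementation Issues

Rule (1) needs one sort per time step and has no variance parameter. It is unchanged if all errors at a given time are multiplied by a common nonzero factor.

The lower bound concerns one credit per module, computed from that module's rank. If all $K(K-1)/2$ pairwise counts are stored, any positive separation suffices, because the true module beats each rival more than half of the time (Lemma 1 below). Any positive separation also suffices for the Bayesian credit with a common variance, which uses the sizes of the errors.

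We have not optimized the constants in Theorems 1, 3 and 4. As they stand, the guarantee for (1) improves on the guarantee for counting only for very large banks.

## 6 Conclusions

For Gaussian autoregressive sources and linear modules, with the true module in the bank, we have shown the following.

1. The counting credit needs separation of order $\sqrt K$, and the mean rank needs $K/\pi+O(1)$.
2. The rank product needs separation of order $\log K$.
3. No nonincreasing rank credit improves on this order, even for second order sources.

Two questions remain open.

1. **Mutual separation.** Our examples contain wrong modules that are close to one another. The thresholds may be smaller if every pair of modules must be separated.
2. **The constant.** We do not know whether $\inf_s\Delta_K(s)/\log K$ has a limit.

## A Appendix

We first normalize the problem. Put $w=w_t/\sigma$, $g=R^{-1/2}Y_t$ and $a_k=R^{1/2}(A_k-A)/\sigma$. Then $(w,g)$ is a standard Gaussian vector and
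$$e^k/\sigma=w-a_k'g,\qquad a_1=0,\qquad |a_k|\ge\Delta\quad(k\ne1). \tag{4}$$

**Lemma 1** *Let $e,\tilde e$ be zero-mean and jointly Gaussian, with standard deviations $0<\tau<\tilde\tau$ and covariance determinant $D$. Then*
$$Prob(|\tilde e|<|e|)=\frac1\pi\arctan\frac{2\sqrt D}{\tilde\tau^2-\tau^2}\le\frac2\pi\arctan\frac{\tau}{\tilde\tau}<\frac12 .$$
*If instead $\tau=\tilde\tau$, the probability is at most $1/2$, with equality when ties have probability zero.*

**Proof:** The event says that $\tilde e-e$ and $\tilde e+e$ have opposite signs. By Sheppard's classical formula, its probability is the angle between these two variables in $L^2$, divided by $\pi$. Their inner product is $\tilde\tau^2-\tau^2$, and they span a parallelogram of area $2\sqrt D\le2\tau\tilde\tau$. If $\tau=\tilde\tau$, the pair is exchangeable. •

Write $\pi_{jk}$ for the probability that $j$ beats $k$. In the setting (4), Lemma 1 gives
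$$\pi_{k1}=\frac1\pi\arctan\frac2{|a_k|}\le\frac2{\pi\Delta}. \tag{5}$$

**Lemma 2** *Let $a_k=(\alpha_k,\beta_k)$ be finitely many vectors with $a_1=0$ and $\beta_k\ge0$. They arise in (4) from a stable source of order 2, with every $A_k$ stable.*

**Proof:** Take $\sigma=1$ and $A=(0,-\rho)$, with $0<\rho<1$, and put $\kappa=\sqrt{1-\rho^2}$. The even and odd subsequences of $y_t$ are independent, so $R=\kappa^{-2}I$. Set $A_k=(\kappa\alpha_k,\,-\rho+\kappa\beta_k)$. A coefficient vector $(u_1,u_2)$ is stable when $|u_2|<1$ and $|u_1|<1-u_2$. Since $\beta_k\ge0$, this holds for every $A_k$ when $\rho$ is close to 1. •

**Proof of Theorem 1:** Let $q_k=Prob(r^k=1)$.

*Upper bound.* Take $\Delta=2\sqrt K$. Module $j$ beats module 1 exactly when $a_j'g$ lies between $0$ and $2w$. Given $w$, this has probability at most $2|w|/(\sqrt{2\pi}\Delta)$. With $u=\sqrt{\pi/2}\,\Delta/K$, the union bound gives
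$$q_1\ge E\Big(1-\frac{|w|}u\Big)_+\ge\frac{u\,e^{-u^2/2}}{\sqrt{2\pi}}=\frac{e^{-\pi/K}}{\sqrt K}.$$
By (5), $q_k\le1/(\pi\sqrt K)$ for $k\ne1$. Since $e^{\pi/3}<\pi$, module 1 has the largest credit when $K\ge3$.

*Lower bound.* Put
$$\Delta=\sqrt K/60\ge1,\qquad \gamma=\frac1{4\Delta},\qquad \rho=\frac2{\sin(\gamma/2)},\qquad M=K-4 .$$
Then $16\Delta\le\rho\le17\Delta$ and $M\ge3400\Delta^2$. Take $a_2=(\Delta,0)$, $a_3=(-\Delta,0)$, and the $M+1$ vectors $\rho(-\cos\theta,\sin\theta)$ with $\theta$ equally spaced from $\gamma$ to $\pi-\gamma$. Lemma 2 realizes this bank.

Changing the sign of $(w,g)$ changes no rank. We may therefore write $g=|g|(\sin\psi,\cos\psi)$, with $\psi$ uniform on $[-\gamma,\pi-\gamma)$ and independent of $(w,|g|)$. The values $a_k'g$ of the wrong modules are $\pm\Delta|g|\sin\psi$ and $\rho|g|\sin(\theta-\psi)$.

If $|\psi|\le\gamma/2$, all values of the second kind are at least $2|g|$. If also $|w|<|g|$, an event of probability $1/\sqrt2$, the winner is one of the first three modules. Hence
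$$q_1+q_2+q_3\ge\frac{\gamma}{\pi\sqrt2}. \tag{6}$$

Suppose that, for a given $\psi$, there are values $a_k'g$ of both signs with modulus at most $z|g|$. Then module 1 can win only if $|w|\le z|g|/2$. This has probability at most $zE|g|/\sqrt{2\pi}=z/2$. We can take $z=\Delta|\psi|$ when $|\psi|\le\gamma$, and $z=\rho\pi/M$ for almost every other $\psi$. Thus
$$q_1\le\frac{\Delta\gamma^2}{2\pi}+\frac{\rho\pi}{2M}\le(0.125+0.099)\frac\gamma\pi<\frac13\cdot\frac{\gamma}{\pi\sqrt2}.$$
By (6), $\max(q_2,q_3)>q_1$. •

**Proof of Theorem 2:** For $k\ne1$,
$$E\,r^k-E\,r^1=1-2\pi_{k1}-\sum_{j\ne1,k}(\pi_{j1}-\pi_{jk}). \tag{7}$$
If $|a_j|\le|a_k|$, then $\pi_{jk}\ge1/2\ge\pi_{j1}$. If $|a_j|>|a_k|$, the covariance determinant of the two normalized errors is
$$(1+|a_j|^2)(1+|a_k|^2)-(1+a_j'a_k)^2\ge|a_j-a_k|^2\ge(|a_j|-|a_k|)^2 .$$
Lemma 1 then gives
$$\pi_{jk}\ge\frac1\pi\arctan\frac2{|a_j|+|a_k|}\ge\frac1\pi\arctan\frac1{|a_j|}.$$
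In both cases, (5) yields $\pi_{j1}-\pi_{jk}\le1/(\pi\Delta)$. So (7) is at least $1-(K+2)/(\pi\Delta)$, which proves the upper bound.

For the lower bound take $\Delta=(K-2)/\pi$ and $a_2=(\Delta,0)$. Let the other wrong modules be distinct vectors $(\alpha_j,0)$ with $\alpha_j\downarrow\Delta$. For $k=2$, expression (7) tends to
$$1-\frac2\pi\arctan\frac2\Delta-\Delta\Big(\arctan\frac2\Delta-\arctan\frac1\Delta\Big)=-\frac4{\pi\Delta}+O(\Delta^{-2}).$$
This is negative for large $K$. •

The proof of Theorem 3 rests on a comparison of the numbers of errors in two windows.

**Lemma 3** *Let $e^1,\dots,e^M$ be zero-mean jointly Gaussian variables with positive variances, and let $n(u)=\#\{j:|e^j|\le u\}$. For $0<a\le b$, with the convention $0/0=0$,*
$$E\,\frac{n(a)}{n(3b)}\le H_M\max_j\frac{Prob(|e^j|\le a)}{Prob(|e^j|\le b)} .$$

**Proof:** Number the variables in order of nondecreasing variance, and denote the maximum by $\mu$. Fix $j$. For $i\le j$ write $e^i=c_ie^j+z_i$, where the vector $(z_i)$ is independent of $e^j$ and $z_j=0$. The ordering ensures that $|c_i|\le1$. Define
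$$D_j=\#\{i\le j:|z_i|\le2b\},\qquad n_j=\#\{i\le j:|e^i|\le b\}.$$
On the event $|e^j|\le b$ we have $1\le n_j\le D_j\le n(3b)$. Since $D_j$ is independent of $e^j$,
$$E\frac{1_{\{|e^j|\le a\}}}{n(3b)}\le E\frac{1_{\{|e^j|\le a\}}}{D_j}\le\mu\,E\frac{1_{\{|e^j|\le b\}}}{D_j}\le\mu\,E\frac{1_{\{|e^j|\le b\}}}{n_j}.$$
Now sum over $j$. The nonzero terms in the last expectation are $1,\frac12,\dots,\frac1{n(b)}$, and their sum is at most $H_M$. •

**Proof of Theorem 3:** Scale so that $\sigma_1=1$, and put $b=\sigma_k/100\ge100H_K$. Let $\mathcal S=\{j:\sigma_j\le b\}$, which contains 1 but not $k$. Let $n(u)$ count the modules outside $\mathcal S$ with $|e^j|\le u$. Consider four events.

1. $|e^1|\le3$ and $|e^k|>3b$. This fails with probability at most $0.003+0.024$.
2. At least $0.9|\mathcal S|$ modules of $\mathcal S$ have $|e^j|\le3b$. Each violates this bound with probability at most $0.003$. By Markov's inequality, the event fails with probability at most $0.03$.
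3. At most $\frac34(|\mathcal S|-1)$ modules of $\mathcal S$ beat module 1. By Lemma 1 and Markov's inequality, this fails with probability at most $2/3$.
4. $n(3)\le n(3b)/2$. For $\sigma_j>b$ we have $Prob(|e^j|\le3)/Prob(|e^j|\le b)\le3\sqrt e/b<5/b$. By Lemma 3 and Markov's inequality, the event fails with probability at most $10H_K/b\le0.1$.

All four events occur together with probability at least $0.17$. When they do,
$$r^k\ge1+0.9|\mathcal S|+n(3b),\qquad r^1\le\tfrac14+\tfrac34|\mathcal S|+\tfrac12n(3b)\le\tfrac56\,r^k .$$
On the other hand, $\log(r^k/r^1)$ is never below $-\log K$, and it is negative only when $k$ beats 1. By Lemma 1,
$$E\log\frac{r^k}{r^1}\ge0.17\log1.2-\frac{2\log K}{\pi\sigma_k}\ge0.03 .$$
This is (2). Finally, (1) gives
$$\log\frac{p_t^k}{p_t^1}=\log\frac{p_0^k}{p_0^1}-\sum_{u=1}^t\log\frac{r_u^k}{r_u^1},$$
and the Ergodic Theorem completes the proof. •

**Proof of Theorem 4:** Throughout, $\Delta$ is a large integer, to be chosen in Step 4. All implied constants are absolute. Repeated modules are allowed until the last paragraph.

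Put $x=g_2/g_1$ and $v=w/g_1$. The point $(x,v)$ has density
$$\frac1{2\pi}(1+x^2+v^2)^{-3/2}. \tag{8}$$
We identify the module $(\alpha,\beta)$ with the line of height $\alpha+\beta x$. Its absolute error is $|g_1|\,|v-\alpha-\beta x|$, so the modules are ranked by their vertical distance from $(x,v)$.

Module 1 is the horizontal line of height $0$, and module 2 is the horizontal line of height $\Delta$. A line beats module 1 when its height lies strictly between $0$ and $2v$. It beats module 2 when its height lies strictly between $\Delta$ and $2v-\Delta$. Also, $r^1<r^2$ only if $v<\Delta/2$.

By Lemma 2, it suffices to find lines for which (3) holds, with $\beta\ge0$ and $\alpha^2+\beta^2\ge\Delta^2$ for every wrong module.

*Step 1: a base bank that favors module 2 on two strips.* Write $X=x/\Delta$ and $V=v/\Delta$, and let $0<\eta<10^{-4}$. Besides modules 1 and 2, the base bank contains:

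- at least $K/2$ copies of the horizontal line $V=29$, called *clones*;
- the $J=30000$ lines $V=-j/100+(X-20)/\sqrt\eta$, for $1\le j\le J$, called the *comb*.

All these lines have $|\alpha|\ge\Delta$ and $\beta\ge0$. Let $b^1,b^2$ be the ranks of modules 1 and 2 within the base bank. When $V<1/2$, no clone beats either module, so $b^2\le J+2$.

Consider the two strips $20\le|X|\le20+\eta$, and fix $m\le K/2$. Call $\{b^2\le m<b^1\}$ a *gain* and $\{b^1\le m<b^2\}$ a *loss*.

On the strips, the density of $(X,V)$ is $(2\pi\Delta)^{-1}(X^2+V^2)^{-3/2}(1+O(\Delta^{-2}))$. At $|X|=20$, its main term is proportional to the probability density
$$f(V)=200\,(400+V^2)^{-3/2}.$$
This density satisfies
$$f(0)=\tfrac1{40},\qquad f(15)=0.0128,\qquad \int_0^{15}f=0.3,\qquad \int_{-\infty}^{-u}f\le\frac{100}{u^2}\quad(u>0).$$

On both strips the comb has negative heights. Hence $b^2=1$ for $1/2<V<15$, and $b^1>K/2$ for $V>14.5$. The total $f$-mass of the gains on the two strips is therefore at least
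$$2\big(0.3-\tfrac1{80}\big)=0.575\quad(m=1),\qquad\quad 2\cdot\tfrac12f(15)=0.0128\quad(m\ge2).$$

There are no losses for $m>J+1$. For the other values of $m$, we compute the losses in the limit $\eta\to0$.

- On the left strip the comb recedes to $-\infty$. There is a loss only for $m=1$, on the set $V<1/2$. Its $f$-mass is at most $\frac12+\frac1{80}=0.5125$.
- On the right strip the heights of the comb tend to $-j/100$. For $m\le J$, the loss set is the interval from $-m/200$ to $\frac12-(m-1)/200$. Its $f$-mass is at most $0.505/40=0.012625$. For $m=J+1$, the loss set is $V<-149.5$, which has smaller mass than this bound.

Since $0.575>0.5125+0.012625$ and $0.0128>0.012625$, the gains exceed the losses for every $m$. Only finitely many values of $m$ have losses. By dominated convergence we can therefore fix an absolute $\eta>0$ for which this remains true, uniformly in $m$.

Put
$$U=\{x:\ 20\Delta\le|x|\le20\Delta+\lfloor\eta\Delta\rfloor\}.$$
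The rounding changes probabilities by $O(\Delta^{-2})$. We conclude that there is an absolute $c_0>0$ such that, for large $\Delta$ and all $m\le K/2$,
$$Prob(x\in U,\ b^2\le m<b^1)-Prob(x\in U,\ b^1\le m<b^2)\ge c_0/\Delta . \tag{9}$$

*Step 2: a periodic pattern that makes the two ranks comparable.* We construct lines in an auxiliary plane with coordinates $(y,v)$. The *root* of a line is the value of $y$ at which its height is zero.

Start with $[0,1]$, the only interval of generation 0. For $i=0,\dots,\Delta-4$, remove from each interval of generation $i$ a concentric open *gap* of relative length $1/(\Delta-i)$. The remaining pieces form generation $i+1$. An interval of generation $i$ has length $d_i=2^{-i}(\Delta-i)/\Delta$, and its gap has length $2^{-i}/\Delta$. Thus the gaps of each generation have total length $1/\Delta$, and a set of length $3/\Delta$ is left over.

To each interval $I$ of generation $i\le\Delta-4$, attach $n_i=2^i\Delta^3$ lines of slope $8\Delta/d_i$. To place their roots, take the interval concentric with the gap and twice as long, divide it into $n_i$ equal parts, and use the midpoints. This interval has length at most $d_i/2$. With $u_i=4\Delta/(\Delta-i)$, we obtain two properties.

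(a) If $y\notin I$, the heights of these lines have modulus at least $2\Delta$.

(b) If $y$ is in the gap of $I$, their heights are the midpoints of $n_i$ equal parts of an interval that contains $[-u_i,u_i]$. The parts have length $\tau_i=4u_i/n_i\le4\Delta^{-2}$.

Add $\Delta^3$ *floor* lines of slope $\Delta$, with roots $j/\Delta^3$ for $0\le j<\Delta^3$. The resulting *pattern* has at most $\Delta^34^\Delta$ lines. All have slope at least $\Delta$ and root in $[0,1]$.

Extend the pattern with period 1 in $y$. At every $y$, the floor lines then have heights forming a full lattice of spacing $\Delta^{-2}$. Let $\lambda_1(y,v)$ and $\lambda_2(y,v)$ count the lines of the periodic pattern that beat modules 1 and 2, respectively. Define
$$\mathcal V=\{v:\ -\Delta^2\le v<\Delta/2,\ \ |v|\ge4\Delta^{-2}\},\qquad Q(y,v)=\frac{\Delta^3+\lambda_2}{\lambda_1}.$$
On $\mathcal V$ we have $\lambda_2\ge\lambda_1$, and the floor lines give $\lambda_1\ge1$. We claim that, for an absolute constant $C_0$,
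$$\int_0^1\!\!\int_{\mathcal V}\big(1+\log_2Q(y,v)\big)\,\frac{dv\,dy}{1+v^2}\le C_0 . \tag{10}$$

First we need a crude bound. If $|v|\le\Delta^2$, a line that beats module 1 or 2 has height of modulus at most $3\Delta^2$. Consequently,
$$\text{its root is within distance }3\Delta\text{ of }y. \tag{11}$$
This gives $\lambda_2\le(6\Delta+2)\Delta^34^\Delta$, and so $\log_2Q\le3\Delta$ for large $\Delta$. The region where $v<-\Delta/2$, or where $y$ lies in no gap, has measure $O(1/\Delta)$ in (10). It therefore contributes $O(1)$.

Now let $y$ lie in a gap of generation $i$, and let $v\in\mathcal V$ satisfy $|v|\le\Delta/2$. The lines counted by $\lambda_2$ have heights in $(-2\Delta,\Delta)$. At most $3\Delta^3$ of them are floor lines. By (a), the others are attached to the $i+1$ intervals that contain $y$. Hence
$$\Delta^3+\lambda_2\le4\Delta^3+n_0+\dots+n_i\le5n_i .$$
The interval between $0$ and $2v$ meets $[-u_i,u_i]$ in an interval of length $\ell=\min(2|v|,u_i)\ge2\tau_i$. By (b),
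$$\lambda_1\ge\frac\ell{\tau_i}-1\ge\frac\ell{2\tau_i}\ge\frac{n_i}{16}\cdot\frac{\Delta-i}\Delta\cdot\min(1,|v|).$$
It follows that
$$Q\le80\cdot\frac\Delta{\Delta-i}\cdot\frac1{\min(1,|v|)} .$$
The logarithm of the last factor is integrable against $dv/(1+v^2)$. The gaps of generation $i$ have total length $1/\Delta$, and
$$\frac1\Delta\sum_{i=0}^{\Delta-1}\log\frac\Delta{\Delta-i}\le\int_0^1\log\frac1u\,du=1 .$$
This proves (10).

*Step 3: hiding the victories of module 1 outside $U$.* Let $L$ be a positive integer. Divide every interval $[z,z+1]$, with $z$ an integer, into $L$ equal *blocks*, labelled $l=0,\dots,L-1$. Divide every block into $\Delta^3$ equal *cells*, and let $y\in[0,1]$ be the relative position of $x$ in its cell.

In every cell of $[-\Delta^2,\Delta^2]$ that is not contained in $U$, place $2^l$ copies of the pattern, where $l$ is the label of the block. The pattern is compressed horizontally so that $[0,1]$ becomes the cell. These lines form the *mask*. Their slopes exceed $\Delta$, so they are admissible as wrong modules. The full bank consists of the base bank and the mask.

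Summing (8) over integer translates of $x$, and bounding the sum by the integral plus the maximum, we see that
$$(x\bmod1,\ v)\ \text{ has density at most }\ 1/(1+v^2). \tag{12}$$
Let $\Omega$ be the event that at least one of the following holds:

- $|x|\ge\Delta^2$, or $|v|>\Delta^2$, or $|v|<4\Delta^{-2}$;
- $x$ lies in one of the first or last $3\Delta+1$ cells of its block.

Both $x$ and $v$ are standard Cauchy variables. With (12), this gives $Prob(\Omega)=O(\Delta^{-2})$.

Outside $\Omega$, (11) shows that only the mask lines placed in the block of $x$ can beat module 1 or 2. Therefore, outside $\Omega$,
$$r^k=b^k\quad(x\in U),\qquad\quad r^k=b^k+2^l\lambda_k(y,v)\quad(x\notin U),\qquad k=1,2. \tag{13}$$

Suppose that $\Omega$ does not occur, $x\notin U$, and $r^1\le m<r^2$. Then $v\in\mathcal V$ and $b^2\le J+2\le\Delta^3$. By (13),
$$2^l\lambda_1\le m<2^l(\Delta^3+\lambda_2).$$
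For given $(y,v)$, at most $1+\log_2Q$ values of $l$ satisfy these inequalities. Under Lebesgue measure on $x\bmod1$, the variables $l$ and $y$ are independent and uniform. Thus (10) and (12) give, for every $m$,
$$Prob(x\notin U,\ r^1\le m<r^2)\le C_0/L+O(\Delta^{-2}). \tag{14}$$

*Step 4: choice of parameters.* Put
$$L=\Big\lfloor\tfrac14\log_2K\Big\rfloor,\qquad c_1=\min\Big(\frac14,\frac{c_0}{2C_0}\Big),\qquad\Delta=\lfloor c_1L\rfloor .$$
For large $K$, the number of mask lines is at most
$$2\Delta^2\cdot L\Delta^3\cdot2^L\cdot\Delta^34^\Delta\le2^{2L}\le\sqrt K .$$
So fewer than $K/2$ modules are not clones. We choose the number of clones to make the total exactly $K$, which meets the requirement of Step 1.

For $m\le K/2$, relations (9), (13) and (14) give
$$
\begin{aligned}
Prob(r^2\le m)-Prob(r^1\le m)&=Prob(r^2\le m<r^1)-Prob(r^1\le m<r^2)\\
&\ge\frac{c_0}\Delta-\frac{C_0}L-O(\Delta^{-2})\ \ge\ \frac{c_0}{2\Delta}-O(\Delta^{-2})\ >\ 0 .
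\end{aligned}
$$
Now let $m>K/2$. If $r^2>m$, some clone beats module 2. This forces $v>\Delta$, so module 2 beats module 1 and $r^1>r^2>m$. Hence (3) holds for these $m$ as well.

Finally, we perturb repeated lines slightly to make all modules distinct. The clones are kept horizontal and above module 2, and the slopes of the mask are kept above $\Delta$. No other line coincides with module 1 or 2, so ties with these two modules have probability zero. The finitely many strict inequalities therefore survive a small enough perturbation. The argument for $m>K/2$ is unchanged. Since $\Delta\ge c\log K$ for an absolute $c>0$, Lemma 2 completes the proof. •
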